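# Probability Flow at Vanishing Density: Sharp Hölder Exponents from the Tilted-Gaussian Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a finite-order zero of the data density, the denoiser Jacobian converges to the covariance of a polynomially tilted Gaussian. We show that the eigenvalues of this covariance determine the Hölder exponents of the deterministic diffusion sampler. Let the data have a smooth density on a $k$-dimensional manifold, with zeros of order at most $m$ and no other condition on the zero set. The probability flow then extends to zero noise as a homeomorphism from an open, full-measure set of seeds onto the normal bundle. This map is locally Hölder with exponent $1/\Lambda_{k,m}$, and its inverse is locally Hölder with exponent $c_{k,m}$. Both exponents are optimal and are given by zeros of Gegenbauer polynomials. For surfaces, $c_{2,m}=(m+2)\sin^2\frac{\pi}{m+4}$ and $\Lambda_{2,m}=m+2-c_{2,m}$. Inversion is therefore Lipschitz through quadratic zeros, but it can fail to be Lipschitz at a quartic zero of an analytic density. We also determine the exact exponents at each point and show that finite order is necessary. For Gaussian measures weighted by a nonnegative polynomial, the bounds are global, their constants are dimension-free, and the optimal exponents are given by Hermite zeros. Zeros of non-integer order are covered with exponents of the optimal order $1/m$.

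## 1 Introduction

A deterministic diffusion sampler carries a seed along the probability flow until the noise is gone [18, 19]. Inversion, editing, and optimization over seeds all use the resulting map as a coordinate system on the data. This requires the map to exist at every seed of interest, to reach every data point, and to be stable in both directions. Existing regularity theorems do not allow the density to vanish inside its support, and optimization has no reason to avoid such points.

Herter [9] computed the denoiser Jacobian at a single density zero. If the leading Taylor term of the density is a form $q$ of degree $m$, the Jacobian tends to the covariance $C_q$ of the $q$-tilted Gaussian on the tangent space, and $\operatorname{tr}C_q=k+m$. That paper uses the range of this matrix to recover the tangent space and removes its eigenvalues by calibration. Its expansions hold within a noise-sized neighborhood of one point.

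We follow the whole flow to zero noise, uniformly over the zero set. The eigenvalues turn out to govern the stability of the sampler. Above a zero, a seed perturbation of size $\delta$ can move the sample by $\delta^{1/\lambda_{\max}(C_q)}$, and no further. The smallest eigenvalue plays the same role for inversion. We compute the extreme values of both over all jets of order at most $m$ and prove that they give the optimal uniform exponents, with no logarithmic loss.

Pointwise bounds on the Jacobian do not give this result. Near a quadratic zero its tangent eigenvalue falls to $3/4$ [9, Proposition 4.5], yet the inverse map is Lipschitz. Near a singular zero set, the relevant jet also changes with both position and scale. Two observations overcome these difficulties. Around any endpoint, the density is nearly homogeneous outside a bounded total length of logarithmic scales. A homogeneous jet is even, and this forces the tangential offset of the trajectory, in units of the noise, to be integrable over scales.

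> **What the eigenvalues measure.** The range of the limiting Jacobian identifies the manifold. Its largest eigenvalue sets the stability of generation, and its smallest positive eigenvalue sets the stability of inversion.

## 2 Related work

**Transport along the heat flow.** Up to rescaling, the sampler is the transport map of Kim and Milman [12]. Lipschitz bounds are known for classes of log-concave targets and Gaussian mixtures [16], and for log-Lipschitz perturbations [1, 8]. Stéphanovitch treats Hölder perturbations of the log-density and higher smoothness [20, 21]. We take from this literature the method of integrating posterior covariances along the flow. Its conclusions cannot extend to a density zero, since a Lipschitz image of the Gaussian gives mass at least a constant times $r^d$ to small balls centered in the image. For the Brenier map, Hölder regularity goes back to Caffarelli [3] and was extended to degenerate doubling densities by Jhaveri and Savin [11], without optimal exponents.

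**The zero-noise limit on manifolds.** Wan et al. [23] prove terminal convergence for a class of laws that includes manifold data. Cont [6] shows that normal directions collapse, so the ambient flow loses invertibility at the endpoint. Recording the rescaled normal displacement restores it in our theorem. Brosse and Dalalyan [2] give uniform score expansions at boundaries and corners, for positive densities. The closest work is [9], whose rescaled Laplace expansion and parity argument we use in Appendix C. It proves $c_{k,m}>0$ by compactness, estimates $c_{2,m}$ numerically, and leaves open an eigengap for nonpolynomial jets.

**Extremal polynomials and scale counting.** The use of quadrature to extremize moments of nonnegative polynomials is classical [22]. De Klerk and Laurent [13] use extreme Gegenbauer zeros for a related problem on the sphere. Proposition 4.2 rests on a Nikolskii-type inequality in the spirit of Erdélyi, Máté, and Nevai [7]. Counting the scales at which homogeneity fails is the organizing idea of quantitative stratification [5]. Appendix E uses an elementary case of Levinson's asymptotic integration [15].

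**Optimization over seeds.** Winkler et al. [24] relate latent gradient descent to descent on the data manifold when the generator is a diffeomorphism. Levin, Kileel, and Boumal [14] identify openness as the property that prevents a parametrization from creating local minima. We prove openness for the exact sampler, including at density zeros.

## 3 Setup and the terminal map

Let $\mathcal M\subset\mathbb R^d$ be a smooth $k$-dimensional submanifold without boundary that is closed as a subset. We allow $1\le k\le d$. Write $P_x$ for the projector onto $T_x\mathcal M$ and $P_x^\perp=I-P_x$. The normal bundle
$$N\mathcal M=\{(x,b):x\in\mathcal M,\ P_xb=0\}$$
carries the Euclidean distance of $\mathbb R^{2d}$. For $k=d$ it is simply $\mathbb R^d$.

Let $X\sim\mu=\rho\,\mathrm{vol}_{\mathcal M}$. Throughout, $Z$ is an independent standard Gaussian vector of the appropriate dimension. Let $p_\sigma$ be the density of $X+\sigma Z$. The denoiser and its Jacobian are
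$$D_\sigma(y)=\mathbb E[X\mid X+\sigma Z=y],\qquad H_\sigma(y)=\nabla D_\sigma(y)=\sigma^{-2}\operatorname{Cov}(X\mid X+\sigma Z=y).$$
With $\sigma=e^{-\tau}$, the probability flow from the seed $z$ is
$$\frac{dy}{d\tau}=D_\sigma(y)-y,\qquad y(0)=z,\qquad T_\sigma(z):=y(\tau). \tag{1}$$
The relative entropy of the posterior with respect to $\mu$ is nonnegative, so
$$\|D_\sigma(y)-y\|^2\le-2\sigma^2\log\int e^{-\|x-y\|^2/2\sigma^2}\mu(dx).$$
The vector field thus has linear growth. Each $T_\sigma$ is a smooth diffeomorphism, and it carries $p_1$ to $p_\sigma$ by the continuity equation.

Let $\Omega$ be the set of seeds for which
$$T_\sigma(z)=x+\sigma b+o(\sigma)\quad\text{as }\sigma\downarrow0,\qquad\text{for some }(x,b)\in N\mathcal M.$$
The *terminal map* is $\Psi(z)=(x,b)$, and the generated sample is $T(z)=x$.

**Definition 3.1 (Density of finite order).** Let $m\ge1$. The density has *order at most $m$* if
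$$\rho=\prod_{j=1}^J|f_j|^{\alpha_j},\qquad \sum_j\alpha_j\operatorname{ord}_xf_j\le m\quad\text{for every }x\in\mathcal M,$$
where the $f_j$ are smooth, $\alpha_j>0$, and $\operatorname{ord}_x$ is the order of vanishing. The *smooth case* is $J=1$, $\alpha_1=1$, $f_1=\rho$, with $m\ge2$ even. The *leading jet* at $x$ is $\prod_j|h_j|^{\alpha_j}$, where $h_j$ is the first nonzero Taylor term of $f_j$ on $T_x\mathcal M$.

Every analytic density on a compact connected analytic manifold belongs to the smooth case. The general case includes zeros such as $\|u\|^3$, $\|u\|^{1/2}$, and $\prod_{i<j}|u_i-u_j|^\alpha$. A leading jet $q$ is even and homogeneous, so its tilted Gaussian is centered, with covariance
$$C_q=\frac{\mathbb E[ZZ^\top q(Z)]}{\mathbb E[q(Z)]}.$$
Polar coordinates give the trace law $\operatorname{tr}C_q=k+\deg q$ of [9].

## 4 The extreme spectrum of a density jet

For even $m\ge2$, define
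$$c_{k,m}=\min_q\lambda_{\min}(C_q),\qquad \Lambda_{k,m}=\max_q\lambda_{\max}(C_q),$$
over nonzero nonnegative homogeneous polynomials on $\mathbb R^k$ of degree at most $m$. Constants are allowed, so $c_{k,m}\le1\le\Lambda_{k,m}$. The trace law gives $c_{1,m}=1$ and $\Lambda_{1,m}=m+1$.

For $k\ge2$, let $G_n^{(k)}$ be the degree-$n$ orthogonal polynomial for the weight $(1-t^2)^{(k-3)/2}$ on $[-1,1]$. Let $\mathrm{He}_n$ be the Hermite polynomial for the weight $e^{-t^2/2}$. Write $\xi_+(\cdot)$ for the largest zero and $\xi_-(\cdot)$ for the smallest positive zero.

**Theorem 4.1 (Exact spectral range).** *For $k\ge2$,*
$$\Lambda_{k,m}=(k+m)\,\xi_+\big(G^{(k)}_{m/2+2}\big)^2,\qquad
c_{k,m}=(k+m)\begin{cases}\xi_-\big(G^{(k)}_{m/2+2}\big)^2,&4\mid m,\\[2pt] \xi_-\big(G^{(k+2)}_{m/2+1}\big)^2,&4\nmid m.\end{cases}$$
*In particular,*
$$c_{2,m}=(m+2)\sin^2\frac\pi{m+4},\qquad\Lambda_{2,m}=(m+2)\cos^2\frac\pi{m+4}. \tag{2}$$
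*As $k\to\infty$,*
$$\Lambda_{k,m}\uparrow\Lambda_m:=\xi_+(\mathrm{He}_{m/2+2})^2\le2m+4,\qquad
c_{k,m}\downarrow c_m:=\xi_-(\mathrm{He}_{2\lfloor m/4\rfloor+2})^2\ge\frac{\pi^2}{2m+10}.$$
*Every nonzero nonnegative polynomial $q$ of degree at most $m$, homogeneous or not, satisfies*
$$c_mI\preceq\frac{\mathbb E[ZZ^\top q(Z)]}{\mathbb E[q(Z)]}\preceq\Lambda_mI. \tag{3}$$

**Table 1.** The pairs $(c_{k,m},\Lambda_{k,m})$.

| $m$ | $k=1$ | $k=2$ | $k\to\infty$ |
|---|---|---|---|
| 2 | (1, 3) | (1, 3) | (1, 3) |
| 4 | (1, 5) | (0.879, 5.121) | (0.551, 5.449) |
| 6 | (1, 7) | (0.764, 7.236) | (0.551, 8.162) |
| 8 | (1, 9) | (0.670, 9.330) | (0.380, 11.051) |

Equation (2) agrees with the numerical minima in [9] at $m=4,8$. It lies slightly below those reported at $m=12,16,20,24$.

For $k\ge2$, homogeneity alone gives no eigengap, because a continuous homogeneous function can concentrate near one axis. The jets of Definition 3.1 do have one.

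**Proposition 4.2 (Eigengap beyond polynomial jets).** *There is an absolute constant $C_0\ge1$ with the following property. Let $q=\prod_j|h_j|^{\alpha_j}$, where the $h_j$ are nonzero polynomials in any number of variables, $\alpha_j>0$, and $\sum_j\alpha_j\deg h_j\le m$ with $m\ge1$. If $U$ has the $q$-tilted standard Gaussian law, then*
$$(C_0m)^{-1}I\preceq\operatorname{Cov}(U)\preceq\mathbb E[UU^\top]\preceq C_0m\,I.$$

By (2), both orders in $m$ are optimal. Appendix B proves the two results. From now on,
$$(c,\Lambda)=\begin{cases}(c_{k,m},\Lambda_{k,m})&\text{in the smooth case},\\ ((C_0m)^{-1},\,C_0m)&\text{otherwise}.\end{cases} \tag{4}$$

## 5 The generative map at zero noise

**Theorem 5.1 (Sharp regularity of the terminal map).** *Suppose $\rho$ has order at most $m$. Then $\Omega$ is open and has full Lebesgue measure, $\Psi:\Omega\to N\mathcal M$ is a homeomorphism, and $T$ carries $p_1$ to $\mu$. On each compact subset of $\Omega$ there is a constant $C$ such that*
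$$\|\Psi(z)-\Psi(\tilde z)\|\le C\|z-\tilde z\|^{1/\Lambda},\qquad
\|z-\tilde z\|\le C\|\Psi(z)-\Psi(\tilde z)\|^{c}. \tag{5}$$
*In the smooth case both exponents are optimal. For every $\mathcal M$, every even $m\ge2$, and either inequality, there is a smooth density of order at most $m$ for which no larger exponent is valid.*

The zero set may contain hypersurfaces, crossings, and cusps. The exponents do not depend on the ambient dimension, and Theorem 4.1 bounds them below independently of $k$. Appendix D gives the proof, and Appendix E derives optimality from the next result.

**Theorem 5.2 (The spectrum gives the exponents at each point).** *Under the same assumption, let $\Psi(z_0)=(p,b)$. Let $q$ be the leading jet at $p$, and let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $C_q$. Set $\lambda_*=\lambda_k$ if $k=d$, and $\lambda_*=\min(1,\lambda_k)$ if $k<d$. As $\delta\downarrow0$,*
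$$\sup_{\|z-z_0\|\le\delta}\|T(z)-p\|\asymp\delta^{1/\lambda_1},\qquad
\sup_{\substack{\zeta\in N\mathcal M\\ \|\zeta-(p,b)\|\le\delta}}\|\Psi^{-1}(\zeta)-z_0\|\asymp\delta^{\lambda_*}. \tag{6}$$
*As $\sigma\downarrow0$, the singular values of $\nabla T_\sigma(z_0)$ are comparable to $\sigma^{1-\lambda_1},\dots,\sigma^{1-\lambda_k}$ and $d-k$ copies of $\sigma$.*

The product of the singular values is comparable to $\sigma^{d-k-\deg q}$, which is the order of $1/p_\sigma(p)$. The trace law thus expresses conservation of mass along the flow. The individual eigenvalues describe how the expansion is divided among directions.

### 5.1 An analytic density with non-Lipschitz inversion

On $\mathbb R^2$, let
$$\rho(x)\propto q(x)e^{-\|x\|^2/2},\qquad q(x)=\big(x_1^2-(3-2\sqrt2)x_2^2\big)^2.$$
The zero set consists of two lines meeting at $45^\circ$. Gaussian moments give
$$C_q=\operatorname{diag}\big(3+3/\sqrt2,\ 3-3/\sqrt2\big).$$
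At the origin, generation has exponent $1/5.121\ldots$, which is worse than the exponent $1/5$ of a one-dimensional quartic zero. Inversion has exponent $0.878\ldots$. It expands one direction without bound, although it compresses area near the zero.

### 5.2 Finite order is necessary

**Proposition 5.3 (Infinitely flat zeros).** *If a smooth density vanishes to infinite order at $p$, there are no $z_0$, $\alpha>0$, and $C$ such that*
$$\limsup_{\sigma\downarrow0}\|T_\sigma(z)-p\|\le C\|z-z_0\|^\alpha\quad\text{for all }z\text{ near }z_0.$$
*Moreover, there is a smooth density on $\mathbb R^2$, positive except at one point, for which a whole segment of seeds converges to that point.*

On a compact manifold, finite vanishing orders are bounded, since the order is upper semicontinuous. A smooth density there has a locally bi-Hölder terminal map onto $N\mathcal M$, defined on an open set, if and only if it has no infinitely flat zero.

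> **At the zero.** Finite order preserves invertibility and changes its modulus. Quadratic zeros leave inversion Lipschitz in every dimension. From order four onward, the shape of the jet matters.

## 6 Dimension-free transport

Let $\gamma_d$ be the standard Gaussian measure and let $\mu\propto q\,\gamma_d$, with $q$ as in Proposition 4.2. After division by $\sqrt{1+\sigma^2}$, the flow extends to infinite noise, where its law is $\gamma_d$. Let $S$ be the resulting map from infinite noise to zero noise. This is the Kim–Milman map.

**Theorem 6.1 (Global bi-Hölder transport).** *Let $q$ be a nonzero nonnegative polynomial on $\mathbb R^d$ of degree at most $m$, with $m\ge2$ even. Then $S$ is a homeomorphism of $\mathbb R^d$ carrying $\gamma_d$ to $\mu$. For any $z,\tilde z$, the distances $\delta=\|z-\tilde z\|$ and $\eta=\|S(z)-S(\tilde z)\|$ satisfy*
$$\eta\le\big(1+\pi\sqrt{\Lambda_m}\big)\max\{\delta,\delta^{1/\Lambda_m}\},\qquad
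\delta\le L_m\max\{\eta,\eta^{c_m}\}, \tag{7}$$
*where $L_m$ depends only on $m$. Neither exponent can be increased to a value valid in all dimensions, even locally and with constants depending on $q$.*

*For any $q$ as in Proposition 4.2, $S$ is again a homeomorphism carrying $\gamma_d$ to $\mu$. Both bounds then hold with exponent $1/(C_0m)$ and constant $1+\pi\sqrt{C_0m}$.*

The constants do not depend on the coefficients of $q$. The bounds are therefore uniform when zeros merge, or when a positive density floor tends to zero. Appendix F proves the theorem.

## 7 Optimization and inexact denoisers

Assume again that $\rho$ has order at most $m$. Appendix G proves both corollaries.

**Corollary 7.1 (Optimization through the zero set).**

1. *Every point of $\mathcal M$ is generated by some seed. For any objective $f:\mathcal M\to\mathbb R$, a seed $z\in\Omega$ is a local minimizer of $f\circ T$ if and only if $T(z)$ is a local minimizer of $f$.*
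2. *Let $y=x+\sigma b$, and let $Q$ project onto the top-$k$ eigenspace of $H_\sigma(y)$. Uniformly for $(x,b)$ in compact subsets of $N\mathcal M$,*
$$\|Q-P_x\|=O(\sigma),\qquad\|y+(I-Q)(D_\sigma(y)-y)-x\|=O(\sigma^2).$$

The second part extends the calibration and normal-only landing rates of [9, Theorem 4.6] from one zero to an $O(\sigma)$ layer along the whole manifold.

**Corollary 7.2 (Amplification of denoiser error).** *Let $\hat y$ be an absolutely continuous path with*
$$\hat y(0)=z,\qquad \Big\|\frac{d\hat y}{d\tau}-D_\sigma(\hat y)+\hat y\Big\|\le\eta\sigma.$$
*For small $\eta$, its position at noise level $\sigma=\eta$ is within $C\eta^{1/\Lambda}$ of $T(z)$, uniformly for $z$ in compact subsets of $\Omega$. In the smooth case the exponent $1/\Lambda_{k,m}$ is optimal.*

Here $\eta$ is a uniform error in the predicted noise.

## 8 Limitations and scope

**Limits of the assumptions.** The manifold is smooth and has no boundary. Corners and singular supports lack the parity used in Appendix C. The constants in Theorem 5.1 are local and depend on the density. Dimension-free constants are proved only in Section 6.

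**Meaning of sharpness.** The uniform exponents are optimal over the class of smooth densities of a given order. For an individual density we determine the exponent at every point, but not the best uniform exponent on a neighborhood. For non-integer orders, the uniform exponents are optimal only up to an absolute factor.

**Practical scope.** The results concern the population flow and uniformly small perturbations of it. We do not derive such perturbation bounds from a training loss, and we report no experiments.

## 9 Conclusion

The probability flow remains a coordinate system through arbitrary finite-order zero sets, provided the rescaled normal displacement is recorded with the sample. Its regularity at each point is read from the tilted-Gaussian covariance. The worst cases are given by Gegenbauer zeros in fixed dimension and by Hermite zeros uniformly in dimension.

## A Notation and a count of scales

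A prime denotes $d/d\tau$, and $\sigma_i=e^{-\tau_i}$. Matrix norms are operator norms. Differential inequalities for norms and distances hold almost everywhere. A *form* is a homogeneous polynomial. In Appendices C–E and G, constants may depend on $\mu$ and on the stated compact sets and radii. They are uniform in the point and the noise level.

**Lemma A.1 (One term dominates at most scales).** *Let $b_0,\dots,b_n\ge0$, not all zero. For $t>0$, let $\epsilon(t)$ be the ratio of the second largest to the largest of the numbers $b_it^i$, with $\epsilon=0$ if $n=0$. For every $\beta>0$,*
$$\int_0^\infty\epsilon(t)^\beta\,\frac{dt}t\le\frac{n(n+1)}\beta.$$

*Proof.* For each pair $i<j$ with $b_ib_j>0$, put $s=b_jt^{j-i}/b_i$. Then $\epsilon^\beta$ is at most the sum over these pairs of $\min(s,1/s)^\beta$. Each summand has integral $2/(\beta(j-i))$. ∎

The bound does not depend on the coefficients.

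## B Proof of the spectral bounds

### B.1 Polynomial jets

Let $q$ be a nonnegative form of degree exactly $m$, and let $v$ be a unit vector. Let $\omega$ be uniform on $S^{k-1}$. The variable $t=v^\top\omega$ has density proportional to $(1-t^2)^{(k-3)/2}$. Polar coordinates give
$$v^\top C_qv=(k+m)\frac{\mathbb E[t^2g(t)]}{\mathbb E[g(t)]},\qquad g(t)=\mathbb E[q(\omega)\mid t]. \tag{8}$$
Averaging $q$ over the orthogonal maps fixing $v$ produces a form in $(v^\top u)^2$ and $\|u\|^2$. Hence $g$ is an even polynomial of degree at most $m$, nonnegative on $[-1,1]$. Every such $g$ occurs, through $q(u)=\|u\|^mg(v^\top u/\|u\|)$.

The set of values (8) for $(k,m)$ is contained in the set for $(k+1,m)$, by adding an unused variable. The set for $(k+2,m)$ is contained in the set for $(k,m+2)$, by replacing $g$ with $(1-t^2)g$. The sets therefore increase in both parameters, and it suffices to treat degree exactly $m$.

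We use two classical quadrature rules, both with positive weights [17, 22].

- The Gauss rule has the zeros of $G_n^{(k)}$ as nodes and is exact through degree $2n-1$.
- The Lobatto rule has $\pm1$ and the zeros of $G_n^{(k+2)}$ as nodes and is exact through degree $2n+1$.

Apply the Gauss rule with $n=m/2+2$. The ratio in (8) becomes a weighted average of the squared nodes. For any positive node $\xi$, the value $\xi^2$ is attained by the even polynomial of degree $m$
$$g(t)=\big(G_n^{(k)}(t)/(t^2-\xi^2)\big)^2.$$
This gives $\Lambda_{k,m}$. It also gives $c_{k,m}$ when $4\mid m$, since $n$ is then even and zero is not a node.

If $4\nmid m$, apply the Lobatto rule with the even number $n=m/2+1$. Again zero is not a node. The smallest squared node $\xi^2$ is attained by
$$g(t)=(1-t^2)\big(G_n^{(k+2)}(t)/(t^2-\xi^2)\big)^2.$$
For $k=2$ the two families are the Chebyshev polynomials of the first and second kind, which gives (2).

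As $k\to\infty$, all moments of $\sqrt k\,t$ converge to Gaussian moments. The rescaled monic orthogonal polynomials converge to Hermite polynomials, and their zeros converge as well. This identifies $c_m$ and $\Lambda_m$.

The zeros of $\mathrm{He}_n$ are the eigenvalues of a symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{n-1}$. Thus $\xi_+^2\le4(n-1)$. The function $\psi=\mathrm{He}_ne^{-t^2/4}$ solves $\psi_{tt}+(n+\frac12-\frac{t^2}4)\psi=0$. For even $n$, Sturm comparison on $[-\xi_-,\xi_-]$ gives $\xi_-^2\ge\pi^2/(4n+2)$. These are the stated bounds.

Finally, let $g\ge0$ be a nonzero polynomial on $\mathbb R$ of degree at most $m$. Apply the bounds for (8) to the even part of $g(\sqrt k\,t)$ and let $k\to\infty$. This proves (3) in one dimension. Integrating out the coordinates orthogonal to $v$ proves it in general. ∎

### B.2 Products of real powers

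All constants here are absolute. First consider dimension one. Up to a constant factor, $q(t)=\prod_i|t-z_i|^{a_i}$ with $a_i>0$ and $\sum_ia_i\le m$. Conjugating roots does not change $q$ on $\mathbb R$, so assume $\operatorname{Im}z_i\le0$. Scale $q$ so that $q(t)e^{-t^2/2}$ has maximum one, attained at $t_0$. The function
$$\phi(z)=\log q(z)-\tfrac12\operatorname{Re}z^2$$
is subharmonic on $\mathbb C$, is nonpositive on $\mathbb R$, and vanishes at $t_0$.

For complex $\zeta$ we have $\mathbb E\log|Z-\zeta|\ge\log(1+|\zeta|)-C$. Consequently,
$$\log|z-z_i|\le\mathbb E\log|\sqrt mZ-z_i|+C+\log(1+|z|/\sqrt m).$$
Sum with weights $a_i$, and use $\mathbb E\log q(\sqrt mZ)\le m/2$. This gives $\log q(z)\le Cm+\sqrt m|z|$, and hence
$$\phi(z)\le C_1m-\tfrac14(\operatorname{Re}z)^2\qquad\text{for }0\le\operatorname{Im}z\le2\sqrt m. \tag{9}$$

On this strip, $\phi(z)-C_1\sqrt m\operatorname{Im}z$ is subharmonic, bounded above, and nonpositive on both edges. Put $r=m^{-1/2}$. Its value at $t_0+ir$ is at least $-C_1$, because $|t_0+ir-z_i|\ge|t_0-z_i|$.

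Harmonic measure from $t_0+ir$ has density at least $1/(Cr)$ on $[t_0-r,t_0+r]$, by comparison with the strip of width $2r$. The subharmonic mean inequality therefore gives
$$\frac1{2r}\int_{t_0-r}^{t_0+r}\phi(t)\,dt\ge-C.$$
By Jensen's inequality, $\int_{\mathbb R}e^\phi\ge r/C$. Together with (9), this bounds the tilted probability density by
$$C\sqrt m\,\min\{1,e^{C_1m-t^2/4}\}.$$
Its second moment is thus at most $Cm$. A density bounded by $L$ has variance at least $1/(12L^2)$, so its variance is at least $1/(Cm)$.

In higher dimensions, fix a unit vector $v$ and condition on the component of $U$ orthogonal to it. The conditional law of $v^\top U$ is almost surely of the form just treated. Averaging the second moments gives the upper bound. The law of total variance gives the lower bound. ∎

## C A uniform Laplace expansion

For $x\in\mathcal M$, write $P=P_x$ and
$$V_{x,\sigma}(a)=\frac{D_\sigma(x+\sigma a)-x}\sigma,\qquad\nabla V_{x,\sigma}(a)=H_\sigma(x+\sigma a).$$

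**Lemma C.1.** *Let $\mathcal K\subset\mathcal M$ be compact. For $x\in\mathcal K$ and $0<\sigma\le1$ there are numbers $\epsilon_x(\sigma)$ and symmetric matrices $A_{x,\sigma}$ with*
$$\sigma\le\epsilon_x(\sigma)\le C,\qquad\int_0^1\epsilon_x(\sigma)\frac{d\sigma}\sigma\le C,\qquad cP\preceq A_{x,\sigma}\preceq\Lambda P,$$
*for which the following holds. For each $R$ there are $C,\kappa,\sigma_0>0$ such that, whenever $\sigma\le\sigma_0$ and $\|a\|\le R$,*
$$\|V\|+\|H-A_{x,\sigma}\|\le Ce, \tag{10}$$
$$\|P^\perp V\|\le C\sigma,\qquad\|P^\perp H\|\le C\sigma e, \tag{11}$$
$$PHP\succeq\kappa P. \tag{12}$$
*Here $V=V_{x,\sigma}(a)$, $H=H_\sigma(x+\sigma a)$, and $e=\epsilon_x(\sigma)+\|Pa\|$. For fixed $x$ and all sufficiently small $\sigma$, $A_{x,\sigma}$ is the matrix $C_q$ of the leading jet at $x$, extended by zero on the normal space.*

*Proof.* **Charts.** Vanishing orders are upper semicontinuous. After dividing $\mathcal K$ into finitely many compact pieces, we may assume that $\operatorname{ord}_xf_j\le n_j$ on $\mathcal K$, where $\sum_j\alpha_jn_j\le m$.

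Use normal graph charts $F_x(u)=x+u+g_x(u)$, defined for $u\in T_x\mathcal M$ in a ball of fixed radius $r_0$. Uniformly in $x$,
$$g_x(u)=\tfrac12\mathrm{II}_x[u,u]+O(\|u\|^3),$$
and the volume factor is $1+O(\|u\|^2)$. The rest of $\mathcal M$ stays a fixed distance from $x$.

**The dominant jet.** Let $f_{j,i}$ be the degree-$i$ Taylor term of $f_j\circ F_x$, normed by its maximum modulus on the unit sphere. Compactness gives $\max_{i\le n_j}\|f_{j,i}\|\ge1/C$. Hence
$$W_j:=\max_{i\le n_j}\sigma^i\|f_{j,i}\|\ge\sigma^{n_j}/C.$$
Let $\tilde h_j=W_j^{-1}\sum_{i\le n_j}\sigma^if_{j,i}$, and let $h_j$ be a term of this sum that has norm one. Let $\epsilon_j$ be the ratio in Lemma A.1 for the numbers $\sigma^i\|f_{j,i}\|$. Set
$$\beta=\min(1,\alpha_1,\dots,\alpha_J),\quad\epsilon_x=\sum_j(\epsilon_j+\sigma)^\beta,\quad
\tilde q=\prod_j|\tilde h_j|^{\alpha_j},\quad q=\prod_j|h_j|^{\alpha_j}.$$
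Lemma A.1 gives the integral bound for $\epsilon_x$.

Write $\rho_\sigma(u)=\rho(F_x(\sigma u))/\prod_jW_j^{\alpha_j}$. Taylor's theorem gives, for a fixed $N$ and $\|u\|<r_0/\sigma$,
$$|\rho_\sigma-\tilde q|\le C\sigma^\beta(1+\|u\|)^N,\qquad|\rho_\sigma-q|\le C\epsilon_x(1+\|u\|)^N. \tag{13}$$

In the smooth case we need $q$ to be a nonnegative form. Taylor's theorem gives the second estimate in (13) also with $h_1$ in place of $q$. Since $\rho\ge0$, it follows that $h_1\ge-C_2\epsilon_x$ on the unit sphere. If $C_2\epsilon_x<1/2$, then $h_1$ has even degree $i$, and we redefine
$$q=h_1+\max\{0,-\min_{\|u\|=1}h_1(u)\}\,\|u\|^i.$$
Otherwise we take $q=1$. In both cases (13) persists with a larger constant.

Let $A_{x,\sigma}$ be $C_q$, extended by zero. Its spectral bounds follow from (4) and Section 4. For fixed $x$ and small $\sigma$, the first nonzero Taylor terms dominate, so $q$ is a multiple of the leading jet.

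**The posterior.** In the chart, the Gaussian likelihood is
$$e^{-\|u-Pa\|^2/2}\,e^{-\|g_x(\sigma u)/\sigma-P^\perp a\|^2/2}.$$
Its second factor equals $e^{-\|P^\perp a\|^2/2}+O(\sigma\|u\|^2)$. The rescaled posterior therefore has density proportional to
$$\big(\tilde q(u)+O(\sigma^\beta(1+\|u\|)^{N})\big)e^{-\|u-Pa\|^2/2},$$
after increasing $N$. The same holds with $(q,\epsilon_x)$ in place of $(\tilde q,\sigma^\beta)$. The factor removed in this normalization is at least $\sigma^{k+m}/C$. Contributions to moments from outside the chart are exponentially small, even after division by that factor.

After identifying $T_x\mathcal M$ with $\mathbb R^k$, the functions $q$ and $\tilde q$ range over compact families. Their members are continuous, positive almost everywhere, and of uniform polynomial growth. For $\|a\|\le R$, their Gaussian tilts have normalizers and covariances bounded below, and moments bounded above. Comparison with $\tilde q$ proves (12) for small $\sigma$. It also bounds the true normalizer below.

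Comparison with $q$ now shows that posterior moments of $u$, through order four, differ by $O(e)$ from those of $q(u)e^{-\|u\|^2/2}$ after normalization. The latter law is even and has covariance $C_q$. This proves the tangential parts of (10).

The normal part of $(X-x)/\sigma$ is $\frac\sigma2\mathrm{II}_x[u,u]+O(\sigma^2\|u\|^3)$. Its mean is $O(\sigma)$ and its covariance is $O(\sigma^2)$. Its covariance with $u$ is $O(\sigma e)$, because $\operatorname{Cov}(\mathrm{II}_x[u,u],u)$ vanishes under an even law. Since $e\ge\sigma$, this proves (11) and completes (10). ∎

## D Proof of the terminal-map theorem

For two trajectories $y,\tilde y$ of (1) and a point $x\in\mathcal M$, set $a=(y-x)/\sigma$ and $w=(\tilde y-y)/\sigma$. Then
$$a'=V_{x,\sigma}(a),\qquad w'=\bar Hw,\qquad\bar H=\int_0^1H_\sigma(y+s\sigma w)\,ds\succeq0. \tag{14}$$
In particular, $\|w\|$ is nondecreasing.

While $a$ stays in a fixed ball and $\sigma$ is small, we also have
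$$\|Pa\|'\ge\kappa\|Pa\|-C\epsilon_x. \tag{15}$$
Indeed, (12) gives $\langle Pa,V(a)-V(P^\perp a)\rangle\ge\kappa\|Pa\|^2$, and (10) gives $\|V(P^\perp a)\|\le C\epsilon_x$.

In the next three lemmas, fix a compact $\mathcal K\subset\mathcal M$ and a radius $R$. Take $\tau_0$ sufficiently large in terms of these.

### D.1 A trajectory for every endpoint

**Lemma D.1.** *For each $(x,b)\in N\mathcal M$, exactly one trajectory satisfies $a\to b$. If $x\in\mathcal K$ and $\|b\|\le R$, then for $\tau\ge\tau_0$,*
$$\|a\|\le C,\qquad\|P^\perp a-b\|\le C\sigma,\qquad\int_{\tau_0}^\infty\|Pa\|\,d\tau\le C.$$

*Proof.* Let $a_n$ solve (14) with $a_n(n)=b$. The map $V$ is monotone on all of $\mathbb R^d$, since its Jacobian is positive semidefinite. Thus
$$\|a_n-b\|'\ge-\|V(b)\|\ge-C\epsilon_x,$$
which gives
$$\|a_n(\tau)-b\|\le C\int_\tau^\infty\epsilon_x\,ds\qquad(\tau_0\le\tau\le n).$$
For $l>n\ge\tau$, monotonicity of distances gives $\|a_l(\tau)-a_n(\tau)\|\le\|a_l(n)-b\|$, and this tends to zero as $n\to\infty$. The solutions converge to a bounded solution with limit $b$.

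Two solutions with that limit have a nondecreasing distance that tends to zero, so they coincide. Integrating (11) gives the normal estimate. Integrating (15) gives the last estimate. ∎

### D.2 Capture

**Lemma D.2.** *Suppose $y(\tau_1)=x+\sigma_1a_1$, where $\tau_1\ge\tau_0$, $x\in\mathcal K$, and $\|a_1\|\le R$. Then the seed of $y$ belongs to $\Omega$, and its image $(\tilde x,\tilde b)$ under $\Psi$ satisfies*
$$\|\tilde x-x\|+\|\tilde b-P_x^\perp a_1\|\le C\sigma_1.$$

*Proof.* Run the trajectory while $\operatorname{dist}(y,\mathcal M)\le(R+1)\sigma$ and $\|y-x\|\le1/2$. Apply Lemma C.1 on a compact neighborhood of $\mathcal K$, with base point a nearest point to $y$. The rescaled offset is then normal, so (10), (11), and (14) give
$$\|y'\|\le C\sigma,\qquad\big(\operatorname{dist}(y,\mathcal M)/\sigma\big)'\le C\sigma. \tag{16}$$
The right sides have integral $O(\sigma_1)$, so neither stopping condition is reached. Hence $y$ converges to some $\tilde x\in\mathcal M$, with $\|y-\tilde x\|\le C\sigma$.

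The offset $\tilde a=(y-\tilde x)/\sigma$ is bounded. By (11), its normal part converges to a vector $\tilde b$ at rate $O(\sigma)$. Multiplying (15) by $e^{-\kappa\tau}$ and integrating to infinity gives
$$\|P_{\tilde x}\tilde a(\tau)\|\le C\int_\tau^\infty\epsilon_{\tilde x}\,ds\longrightarrow0.$$
The seed therefore lies in $\Omega$. Smoothness of $\mathcal M$ gives $\|P_x-P_{\tilde x}\|\le C\sigma_1$ and $\|P_{\tilde x}^\perp(x-\tilde x)\|\le C\sigma_1^2$. Thus $P_{\tilde x}^\perp\tilde a(\tau_1)=P_x^\perp a_1+O(\sigma_1)$. ∎

### D.3 The separation equation

**Lemma D.3.** *Let $y$ have endpoint $(x,b)$, with $x\in\mathcal K$ and $\|b\|\le R$. Let $\tilde y$ be any trajectory with $\|w(\tau_1)\|\le R$. On $[\tau_0,\tau_1]$, put $e=\epsilon_x+\|Pa\|+\|Pw\|$. Then*
$$w'=(A_{x,\sigma}+E)w,\qquad\|E\|\le Ce,\qquad\|P^\perp E\|\le C\sigma e, \tag{17}$$
$$\|Pw\|'\ge\kappa\|Pw\|-C\sigma\|w\|, \tag{18}$$
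$$\int_{\tau_0}^{\tau_1}e\,d\tau\le\int_{\tau_0}^\infty(\epsilon_x+\|Pa\|)\,d\tau+C\|w(\tau_1)\|\le C. \tag{19}$$

*Proof.* Both $a$ and $w$ are bounded on the interval. Apply Lemma C.1 along the segment from $a$ to $a+w$. Equations (10) and (11) give (17). Equations (11) and (12), with the symmetry of $\bar H$, give (18). Integrating (18) bounds $\int\|Pw\|$ by $C\|w(\tau_1)\|$. Lemmas C.1 and D.1 bound the remaining integral. ∎

### D.4 Generation

Lemma D.1 shows that $\Psi$ is a bijection. Let $\Psi(z)=(x,b)$ with $x\in\mathcal K$ and $\|b\|\le R$. Let $\tilde z\in\mathbb R^d$ be at a small distance $\delta>0$ from $z$. These seeds lie in a bounded set by Lemma D.1. Since $T_{\sigma_0}$ is a diffeomorphism, $\|w(\tau_0)\|\asymp\delta$.

As long as $\|w\|\le1$, equations (17) and (19) and Grönwall's inequality give
$$\|w\|\le C\delta\sigma^{-\Lambda}.$$
Choose $\sigma_1=L\delta^{1/\Lambda}$ with $L$ a sufficiently large constant. By continuity, $\|w\|\le1$ holds up to $\tau_1$. The normal part of (17) gives
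$$\|P^\perp w(\tau_1)\|\le C\delta+C\sup_{[\tau_0,\tau_1]}\sigma\|w\|\le C\delta\sigma_1^{1-\Lambda}\le C\sigma_1.$$
Apply Lemma D.2 to $\tilde y$, with $a_1=a(\tau_1)+w(\tau_1)$. It shows that $\tilde z\in\Omega$ and $\|\Psi(\tilde z)-\Psi(z)\|\le C\sigma_1$.

Hence $\Omega$ is open and $\Psi$ is continuous. Compact subsets of $\Omega$ have compact images, so the first bound in (5) follows.

### D.5 Inversion

Let $(x,b)$ and $(\tilde x,\tilde b)$ lie in a compact subset of $N\mathcal M$, at a small distance $\eta>0$. Let $a$ and $\tilde a$ be the offsets of their trajectories from $x$ and $\tilde x$. At the level $\sigma_1=\eta$,
$$w(\tau_1)=\frac{\tilde x-x}\eta+\tilde a(\tau_1)-a(\tau_1).$$
Lemma D.1 and smoothness of $\mathcal M$ give $\|w(\tau_1)\|\le C$ and $\|P^\perp w(\tau_1)\|\le C\eta$. Lemma D.3 applies with a larger fixed radius. Set
$$Y=\sigma^c\|Pw\|+\|P^\perp w\|.$$
By (17),
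$$(\sigma^c\|Pw\|)'\ge-Ce\,\sigma^c\|w\|,\qquad\|P^\perp w\|'\ge-Ce\,\sigma\|w\|.$$
Since $c\le1$, we have $\sigma\|w\|\le\sigma^c\|w\|\le Y$. Thus $Y'\ge-CeY$, and (19) gives
$$\|z-\tilde z\|\le CY(\tau_0)\le CY(\tau_1)\le C\eta^c.$$
This proves continuity of $\Psi^{-1}$ and the second bound in (5).

### D.6 Full measure

If $z\sim p_1$, then $T_\sigma(z)$ has the law of $X+\sigma Z$. Lemma D.2 therefore gives
$$\int_\Omega p_1\ge\mu(\mathcal K)\,\mathbb P(\|Z\|\le R).$$
Let $\mathcal K$ and $R$ increase. Since $p_1>0$, the complement of $\Omega$ is Lebesgue null. Letting $\sigma\downarrow0$ shows that $T(z)\sim\mu$. This proves Theorem 5.1 apart from optimality. ∎

## E Pointwise exponents and sharpness

### E.1 Proof of Theorem 5.2

Extend $C_q$ by zero on the normal space. For large $\tau$ we have $A_{p,\sigma}=C_q$, and the trace law gives $\lambda_1\ge1$. Sections D.4 and D.5, with the first trajectory fixed, therefore apply with $\Lambda=\lambda_1$ and $c=\lambda_*$. When $k=d$ there is no normal component, and the condition $c\le1$ is not used. This proves the upper bounds in (6).

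For the lower bounds we use the following fact. Suppose $W'=(A+E)W$, where $A\preceq0$ is constant and symmetric, the initial value satisfies $AW_0=0$, and $\int\|E\|\le1/4$. Duhamel's formula and Grönwall's inequality give
$$\|W-W_0\|\le(\exp(1/4)-1)\|W_0\|\le\tfrac13\|W_0\|. \tag{20}$$
By (19), we can fix $\tau_0$ large and $\theta>0$ small so that $\int e$ is as small as needed while $\|w\|\le\theta$. Let $v_i$ be unit eigenvectors for the $\lambda_i$.

**Generation.** Choose $w(\tau_0)=\delta v_1/C$, so that the second seed $z$ is within $\delta$ of $z_0$. Apply (20) to $W=\sigma^{\lambda_1}w$. It shows that $\|w\|$ reaches $\theta$ at a level $\sigma_1\asymp\delta^{1/\lambda_1}$, and that $\|Pw\|\ge\theta/2$ there.

By Lemma D.1, all trajectories with seeds near $z_0$ eventually stay within $R_0\sigma$ of their own endpoints, with $R_0$ and the starting time uniform. For small $\delta$, inequality (18) forces $\|w\|$ to reach $2R_0+1$ after a further time bounded independently of $\delta$. At that level $\sigma_2\asymp\sigma_1$,
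$$\|T(z)-p\|\ge\sigma_2(\|w\|-2R_0)=\sigma_2.$$

**Inversion.** First suppose $\lambda_*=\lambda_k$. Prescribe $w(\tau_1)=\theta v_k$ at $\sigma_1=\delta/C$. Lemmas D.1 and D.2 place the new endpoint within $\delta$ of $(p,b)$. By (17), the vector $W=\sigma^{\lambda_k}Pw+P^\perp w$ solves
$$W'=(C_q-\lambda_kP+\tilde E)W,\qquad\|\tilde E\|\le Ce.$$
Here we used that either $\lambda_k\le1$ or $P^\perp=0$. Applying (20) in reverse time gives $\|w(\tau_0)\|\ge\frac23\theta\sigma_1^{\lambda_k}$, as required.

In the remaining case, $k<d$ and $\lambda_*=1$. Choose the endpoint $(p,\tilde b)$ with $\|\tilde b-b\|=\delta$. Then $w\to\tilde b-b$ and $\|w\|\le\delta$. The normal part of $w'$ is $O(\sigma\delta)$, so $\|w(\tau_0)\|\ge\delta/2$ for large $\tau_0$.

**Singular values.** The invertible matrix $\mathcal J=\sigma^{-1}\nabla T_\sigma(z_0)$ solves $\mathcal J'=(C_q+E)\mathcal J$. The error is integrable by (10) and Lemma D.1. Put $\lambda_i=0$ for $i>k$. The exterior power $\wedge^j\mathcal J$ solves an equation of the same form, whose constant symmetric part has largest eigenvalue $\lambda_1+\dots+\lambda_j$. Grönwall's inequality and (20) give
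$$\|\wedge^j\mathcal J\|\asymp\sigma^{-(\lambda_1+\dots+\lambda_j)}.$$
The singular values of $\mathcal J$ are the ratios of successive norms. ∎

### E.2 Optimality in Theorem 5.1

Take a form $q$ attaining $\Lambda_{k,m}$ or $c_{k,m}$. In a normal graph chart at any $p\in\mathcal M$, set $\rho(F_p(u))\propto q(u)+\|u\|^{m+2}$. Extend this to a smooth probability density that is positive away from $p$. It has order at most $m$, and its leading jet at $p$ is a multiple of $q$. Equation (6) excludes any larger exponent. ∎

### E.3 Proof of Proposition 5.3

Suppose the stated Hölder bound held. For small $r$, every seed in a ball of radius $r^{1/\alpha}/C$ would eventually be carried into $B(p,r)$. Fatou's lemma and the weak convergence of $p_\sigma$ to $\mu$ would give $\mu(\overline B(p,r))\ge r^{d/\alpha}/C$. This contradicts infinite-order vanishing.

For the example, take
$$\rho(x)\propto\exp\big(-\|x\|^2-\|x\|^{-2}-x_2^2\|x\|^{-18}\big),\qquad\rho(0)=0.$$
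Near the origin, each derivative is bounded by a power of $1/\|x\|$ times $e^{-\|x\|^{-2}}$, so $\rho$ is smooth. By symmetry, the flow preserves the $x_2$-axis. Consider a query $y=(0,\sigma a)$ with $|a|\le1$.

The rectangle $\sqrt\sigma\le x_1\le2\sqrt\sigma$, $|x_2|\le\sigma^5$ contributes at least $e^{-C/\sigma}$ to $\int\rho(x)e^{-\|x-y\|^2/2\sigma^2}dx$. Two regions are negligible in comparison.

- On $\|x\|\ge\sigma^{1/3}$, the kernel is at most $e^{-\sigma^{-4/3}/8}$.
- On $\|x\|\le\sigma^{1/3}$ with $|x_2|\ge\sigma^2$, the density is at most $Ce^{-\sigma^{-2}}$.

The posterior mean of $|X_2|$ is therefore at most $2\sigma^2$ for small $\sigma$, and (14) gives $|a'|\le2\sigma$. For large $\tau_0$, every trajectory with $|a(\tau_0)|\le1/2$ keeps $|a|\le1$ and converges to the origin. Its seeds form a nondegenerate segment of the axis. ∎

## F Proof of the dimension-free theorem

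### F.1 The flow in an angular variable

Put $\sigma=\tan\theta$ and $x_\theta=y\cos\theta$. Completing the square shows that, given $x_\theta=x$, the clean point has the law of $x\cos\theta+U\sin\theta$. Here $U$ is a standard Gaussian tilted by $q(x\cos\theta+u\sin\theta)$. Let $M_\theta(x)$ and $\Sigma_\theta(x)$ be its mean and covariance. Equation (1) and the covariance formula for $H_\sigma$ become
$$\frac{dx_\theta}{d\theta}=-M_\theta(x_\theta),\qquad\nabla M_\theta=\cot\theta\,(\Sigma_\theta-I). \tag{21}$$

In this appendix, let $\kappa=1/(C_0m)$. Let $\Lambda=\Lambda_m$ for polynomial $q$, and $\Lambda=C_0m$ otherwise. Proposition 4.2 and (3) give
$$\kappa I\preceq\Sigma_\theta\preceq\Lambda I,\qquad\|M_\theta\|\le\sqrt\Lambda.$$
The flow extends to $\theta=\pi/2$, where its law is $\gamma_d$. Starting from $x_{\pi/2}=z$, it converges uniformly as $\theta\downarrow0$, with
$$\|x_\theta-S(z)\|\le\sqrt\Lambda\,\theta\le\tfrac\pi2\sqrt\Lambda\sin\theta. \tag{22}$$
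Thus $S$ is continuous and carries $\gamma_d$ to $\mu$. It stays a bounded distance from the identity, so it is onto by Brouwer's theorem.

### F.2 Bounds from the pointwise spectrum

For two trajectories, put $w_\theta=(\tilde x_\theta-x_\theta)/\sin\theta$. Then
$$\frac{dw_\theta}{d\theta}=-\cot\theta\,\bar\Sigma\,w_\theta, \tag{23}$$
where $\bar\Sigma$ is the average of $\Sigma_\theta$ over the segment between them. With $s=\sin\theta$, equations (22) and (23) give
$$\delta s^{-\kappa}\le\|w_\theta\|\le\delta s^{-\Lambda},\qquad\big|\eta-s\|w_\theta\|\big|\le\pi\sqrt\Lambda\,s.$$
Taking $s=\min(1,\delta^{1/\Lambda})$ proves the forward bound. If $\eta=0$, letting $s\downarrow0$ gives $\delta=0$, so $S$ is injective. Otherwise, taking $s=\min(1,\eta)$ gives
$$\delta\le(1+\pi\sqrt\Lambda)\max\{\eta,\eta^\kappa\}.$$
It remains to improve $\kappa$ to $c_m$ for polynomial $q$ and $0<\eta<1$, and to prove optimality.

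### F.3 The drift is integrable over scales

We claim that, for every $x\in\mathbb R^d$,
$$\int_0^{\pi/2}\|M_\theta(x)\|\frac{d\theta}{\sin\theta}\le C_m, \tag{24}$$
where $C_m$ denotes a constant depending only on $m$. Put $t=\tan(\theta/2)$, so that $d\theta/\sin\theta=dt/t$. Expand
$$f_t(u):=(1+t^2)^m\,q\Big(\frac{(1-t^2)x+2tu}{1+t^2}\Big)=\sum_{i=0}^{2m}t^ig_i(u).$$
Since $f_{-t}(u)=f_t(-u)$, the polynomial $g_i$ has parity $(-1)^i$. Let $W=\max_it^i\|g_i\|_2$, with norms in $L^2(\gamma_d)$, and let $\epsilon(t)$ be the ratio in Lemma A.1.

Write $f_t^{\rm o}$ and $f_t^{\rm e}$ for the odd and even parts. Nonnegativity gives $|f_t^{\rm o}|\le f_t^{\rm e}$. One of the two parts omits the dominant term, so
$$\|f_t^{\rm o}\|_2=\min\{\|f_t^{\rm o}\|_2,\|f_t^{\rm e}\|_2\}\le2m\epsilon W,\qquad\|f_t\|_2\ge(1-2m\epsilon)W.$$
Hence $\|f_t^{\rm o}\|_2\le4m\epsilon\|f_t\|_2$ if $\epsilon\le1/(4m)$. For larger $\epsilon$ this inequality is immediate.

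Gaussian hypercontractivity states that $\|f\|_4\le3^{m/2}\|f\|_2$ for polynomials of degree at most $m$ [10, Chapter 5]. With Hölder's inequality it gives $\|f\|_2\le3^m\|f\|_1$. The coordinates of $Z$ are orthonormal, so
$$\|M_\theta(x)\|=\frac{\|\mathbb E[Zf_t^{\rm o}(Z)]\|}{\|f_t\|_1}\le\frac{\|f_t^{\rm o}\|_2}{\|f_t\|_1}\le4m\,3^m\epsilon(t).$$
Lemma A.1 proves (24).

### F.4 The sharp inverse exponent

Let $x=S(z)$, $a_\theta=(x_\theta-x)/\sin\theta$, and $\sin\theta_1=\eta$. By (22), $\|a_\theta\|$ and $\|w_{\theta_1}\|$ are at most $C_m$. Equations (21) and (23) give
$$\frac{d\|a_\theta\|}{d\theta}\le\frac{\|M_\theta(x)\|}{\sin\theta}-\kappa\cot\theta\,\|a_\theta\|,\qquad
\frac{d\|w_\theta\|}{d\theta}\le-\kappa\cot\theta\,\|w_\theta\|.$$
Integrating and using (24),
$$\int_{\theta_1}^{\pi/2}(\|a_\theta\|+\|w_\theta\|)\cot\theta\,d\theta\le C_m.$$
Let $N_\theta$ be the maximum of $\|M_\theta\|$ on the segment from $x_\theta$ to $\tilde x_\theta$. By (21),
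$$N_\theta\le\|M_\theta(x)\|+\Lambda(\|a_\theta\|+\|w_\theta\|).$$
Since also $N_\theta\le\sqrt\Lambda$, we obtain $\int_{\theta_1}^{\pi/2}N_\theta^2\cot\theta\,d\theta\le C_m$.

Equation (3) gives $\bar\Sigma\succeq(c_m-N_\theta^2)I$. Integrating (23) now yields
$$\delta=\|w_{\pi/2}\|\le e^{C_m}\eta^{c_m}\|w_{\theta_1}\|\le L_m\eta^{c_m}.$$
This proves (7).

For optimality, take $q$ to be an extremal form from Theorem 4.1 with $k=d$. The maps $S$ and $T$ differ by the flow between $\theta=\pi/2$ and $\theta=\pi/4$ and a dilation, both of which are bi-Lipschitz. Theorem 5.2 gives the exact exponent $1/\Lambda_{d,m}$ or $c_{d,m}$ at the origin. These tend to $1/\Lambda_m$ and $c_m$. ∎

## G Proofs of the corollaries

**Corollary 7.1.** The map $T$ is the homeomorphism $\Psi$ followed by the bundle projection. It is therefore continuous, open, and onto, which proves the first part.

For the second, apply Lemma C.1 with $a=b$. We have $\|H-PHP\|\le C\sigma$, and $PHP$ has $k$ eigenvalues at least $\kappa$, with the others zero. The Davis–Kahan theorem [4] bounds $\|Q-P\|$ by $2\|H-PHP\|/\kappa=O(\sigma)$ for small $\sigma$. The landing error equals $\sigma\{Qb+(I-Q)V\}$. This is $O(\sigma^2)$, since $Pb=0$, $V=O(1)$, and $P^\perp V=O(\sigma)$. ∎

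**Corollary 7.2.** Let $y$ be the exact trajectory from $z$, and put $w=(\hat y-y)/\sigma$. Equation (14) acquires a forcing term of norm at most $\eta$. Grönwall's inequality gives $\|w(\tau_0)\|\le C\eta$.

While $\|w\|\le1$ and $\sigma\ge\eta$, the forcing adds at most $C\eta\log(1/\eta)$ to $\int\|Pw\|$ in (18). Thus $\int e$ remains bounded, and (17) gives $\|w\|\le C\eta\sigma^{-\Lambda}$. At $\sigma_1=L\eta^{1/\Lambda}$, with $L$ large, the path is therefore within $C\sigma_1$ of $T(z)$.

From there until $\sigma=\eta$, repeat the argument for (16). The rescaled distance to $\mathcal M$ gains at most an additional $\eta\log(1/\eta)$, and the speed remains $O(\sigma)$. The remaining displacement is $O(\sigma_1)$, which proves the upper bound.

For optimality, use the density of Section E.2 with $\lambda_1=\Lambda_{k,m}\ge3$. By (6), there is a seed $z$ with $\|z-z_0\|\le\eta/C$ and $\|T(z)-T(z_0)\|\ge\eta^{1/\Lambda_{k,m}}/C'$. The path
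$$\hat y(\tau)=T_\sigma\big(z_0+\min(\tau,1)(z-z_0)\big)$$
starts at $z_0$ and satisfies the error hypothesis when $C$ is large. At $\sigma=\eta$ it lies within $O(\eta)$ of $T(z)$. Its error is therefore of order $\eta^{1/\Lambda_{k,m}}$. ∎
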